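# Optimal rates for a smooth break in intraday volatility pattern under Lévy log-volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kokoszka, Kutta, Mohammadi, Wang and Wang obtained a $\sqrt{NK}$-consistent test for a break in the shape of the intraday volatility pattern, given $N$ days with $K$ returns each. In their model the random part of volatility is frozen during the day. We determine how much of this rate survives when its logarithm moves as a Lévy process, i.i.d. across days and independent of the other components of the model. For continuously differentiable changes of the log-pattern, $K$ is replaced by an explicit effective grid size $K_*$. A single permutation test, valid in finite samples, attains the rate $\sqrt{NK_*}$ for every Lévy process without knowing its law. Under a regularity condition on the small jumps, which cannot be dropped, no test does better. The order of $K_*$ is $K$ for compound Poisson processes, $K^{(2-\beta)/(2+\beta)}$ for stable-like pure-jump processes of index $\beta$, and $1$ when there is a Brownian component. Matching bounds are given for dating the break.

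*MSC 2020 subject classifications:* 62G10, 62C20, 62R10, 60G51.

*Keywords and phrases:* Change point, Intraday volatility, Lévy process, Lower bound, Rank test.

## 1 Introduction

Let $R_i(t)$, $t\in[0,1]$, be the cumulative log-return of an asset on trading day $i$, $1\le i\le N$, recorded at the times $k/K$. Kokoszka et al. [12] study the model
$$
R_i(t)=e^{g_i}\int_0^t\sigma_i(u)\,dW_i(u), \tag{1.1}
$$
in which $g_i$ is a random daily level and $\sigma_i$ is a deterministic intraday pattern. They detect a break of size $a_N$ in the shape of $\sigma_i$ if $a_N\sqrt{NK}\to\infty$ and $a_NK\to\infty$. The factor $\sqrt K$ sets their result apart from the usual $\sqrt N$ theory of functional change point tests.

This factor is available because $e^{g_i}$ is constant during the day and can be divided out. Such constancy is often rejected in data [9]. We therefore ask how far the $\sqrt{NK}$ rate extends to the model
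$$
R_i(t)=e^{g_i}\int_0^t e^{L_i(u)}\sigma_i(u)\,dW_i(u), \tag{1.2}
$$
where the $L_i$ are independent copies of a Lévy process $L$, independent of the $g_i$ and $W_i$.

Every day now has its own random shape, so one might expect the rate to fall to $\sqrt N$. The statistic of [12] indeed cannot beat $\sqrt N$ (Proposition 4.1). The optimal rate behaves differently. Let $v$ be the Gaussian variance of $L$ and $\nu$ its Lévy measure, and put
$$
\phi_K(h)=vKh^2+h\int\min(1,Khx^2)\,\nu(dx),
$$
$$
h_K=\max\{h\in(0,1]:\phi_K(h)\le1\},\qquad K_*=Kh_K^2. \tag{1.3}
$$
*For continuously differentiable changes of $\log\sigma_i$, the optimal detection rate is $\sqrt{NK_*}$.* The upper bound holds for every Lévy process. The lower bound requires Assumption 4.2, which holds in all the following cases. Here $\nu'$ is the Lévy density near the origin.

| Intraday log-volatility $L$ | Optimal rate |
|---|---|
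| zero, as in (1.1), or compound Poisson | $\sqrt{NK}$ |
| $v=0$, $\nu'(x)\asymp\lvert x\rvert^{-1}$ (e.g. variance gamma) | $\sqrt{NK}/\log K$ |
| $v=0$, $\nu'(x)\asymp\lvert x\rvert^{-1-\beta}$, $0<\beta<2$ (e.g. tempered stable) | $\sqrt{NK^{(2-\beta)/(2+\beta)}}$ |
| $v>0$ | $\sqrt N$ |

The two rates contrasted in [12] are thus the ends of a continuous scale, indexed by the activity of volatility. No relation between $N$ and $K$ is imposed.

Formula (1.3) has a simple interpretation. In a window of length $h$, log-volatility is measured with an error of order $(Kh)^{-1/2}$. Up to $h=h_K$, the typical random movement of $L$ is no larger than this error. A smooth change of size $a$ tilts each such window by about $ah_K$, and a day contains $1/h_K$ independent windows. The squared signal-to-noise ratio per day is therefore of order $h_K^{-1}(ah_K)^2Kh_K=a^2K_*$. Our test collects these tilts using ranks, which limits the influence of windows with large jumps. Our lower bound shows that nothing more can be collected: small adjustments to the jumps of $L$ absorb the change, up to a remainder of order $ah_K$.

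**Related research on intraday volatility.** Andersen, Thyrsgaard and Todorov [1], Andersen, Su, Todorov and Zhang [2] and Andersen, Tan, Todorov and Zhang [3] study the intraday pattern and its stability under general stochastic volatility. They average over days and work on the $\sqrt N$ scale. Optimal tests based on a single trajectory are given by Bibinger, Jirak and Vetter [6] for volatility jumps, and by Brutsche and Riepl [8] for constancy of volatility. Pure-jump volatility models go back to Barndorff-Nielsen and Shephard [5], and Todorov and Tauchen [18] give empirical evidence for pure-jump volatility. To our knowledge, this literature contains neither a test for a smooth pattern break that beats $\sqrt N$ under such volatility nor a corresponding lower bound.

**Related research on Lévy processes and rank tests.** The drift of a directly observed $\beta$-stable process can be estimated from $n$ observations on a bounded interval at the rate $n^{1/\beta-1/2}$; see Masuda [14] and Clément and Gloter [10]. The same phenomenon underlies our upper bound. Here, however, the process is latent, has no scaling property and has an unknown law. The function $\phi_K$ is built from the truncated moments of Pruitt [16]. Perturbing jump sizes is the idea behind Bismut's calculus [7], and we combine it with a feedback rule that acts on all jump sizes at once. Rank CUSUM statistics and permutation calibration are classical; see Pettitt [15] and Antoch and Hušková [4].

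Section 2 gathers the tools and Section 3 formulates the problem. The results are in Section 4 and their proofs are in the appendices.

## 2 Mathematical preliminaries

Throughout, $c$ and $C$ are positive constants that do not depend on $N$, $K$ or $a_N$. We say that $L$ has *finite activity* if $v=0$ and $\nu(\mathbb R)<\infty$. The function $\phi_K$ is continuous, $\phi_K(0)=0$, and $\phi_K(h)/h$ is nondecreasing. Hence $h_K$ is well defined, and $\phi_K(h_K)=1$ whenever $h_K<1$.

**Lemma 2.1.** *For every Lévy process:*

*(i) $c\le K_*\le K$.*

*(ii) If $v>0$, then $K_*\le1/v$. If $v=0$, then $K_*\to\infty$.*

*(iii) If $L$ has finite activity, then $\inf_Kh_K>0$. Otherwise $h_K\to0$.*

PROOF. If $h_K<1$, then $1=\phi_K(h_K)\le C\max(K_*,h_K)$. Since $h_K\le\sqrt{K_*}$, (i) follows. The first part of (ii) is immediate. If $v=0$ and $h=\sqrt{b/K}$ with $b$ fixed, then
$$\phi_K(h)=b\int\min\{(Kh)^{-1},x^2\}\,\nu(dx)\to0,$$
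so eventually $K_*\ge b$. Under finite activity, $\phi_K(h)\le h\nu(\mathbb R)$. Otherwise $\phi_K(h)\to\infty$ for each fixed $h>0$. ∎

If $\nu'(x)\asymp|x|^{-1-\beta}$ near zero, then, as $y\to\infty$, $\int\min(1,yx^2)\,\nu(dx)$ has order $y^{\beta/2}$ for $0<\beta<2$ and order $\log y$ for $\beta=0$. For $v=0$ this gives $h_K\asymp K^{-\beta/(2+\beta)}$ and $h_K\asymp1/\log K$, respectively, as in the table.

We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ for the squared Hellinger distance and use its standard properties (see [19], Section 2.4). The metric $H$ dominates the total variation distance and does not increase under a common randomized transformation. Its square is jointly convex and is subadditive over products. The affinity $1-H^2/2$ is multiplicative over products, and the two error probabilities of any test sum to at least half the squared affinity. For normal laws,
$$
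H^2\big(\mathcal N(0,e^{2x}),\mathcal N(0,e^{2y})\big)=2-2\cosh(x-y)^{-1/2}\le\tfrac12(x-y)^2. \tag{2.1}
$$

Two further inequalities are needed. Suppose $F$ is a function of $n$ independent variables that changes by at most $b$ when one variable is altered. The Efron–Stein inequality [11] gives
$$
\operatorname{Var}F\le nb^2/4. \tag{2.2}
$$
Next, put fixed vectors $y_1,\dots,y_n$ in uniformly random order, and let $\bar y_k$ be the mean of the first $k$. These means form a reverse martingale (see [17]), and $\mathbb E\|\bar y_k-\bar y_n\|^2\le(kn)^{-1}\sum_i\|y_i\|^2$. Doob's inequality gives
$$
\mathbb E\max_{k_0\le k\le n}\|\bar y_k-\bar y_n\|^2\le\frac4{k_0n}\sum_{i=1}^n\|y_i\|^2. \tag{2.3}
$$

## 3 Statistical model and problem formulation

We observe the returns $X_{ik}=R_i(k/K)-R_i((k-1)/K)$, $i\le N$, $k\le K$, from model (1.2). Fix $\theta\in(0,1)$ and put $n^*=\lfloor N\theta\rfloor$. The pattern is $\sigma_i=\sigma_{(1)}$ for $i\le n^*$ and $\sigma_i=\sigma_{(2)}$ for $i>n^*$. The hypothesis of no change in shape, called $H_0^{(1)}$ in [12], is
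$$
H_0:\quad\sigma_{(2)}/\sigma_{(1)}\ \text{is constant}.
$$
We consider the alternatives
$$
\sigma_{(2)}=\sigma_{(1)}\exp(a_N\psi), \tag{3.1}
$$
where $a_N>0$ and $\psi$ is a fixed, continuous, nonconstant function. To first order in $a_N$, these have the form $\sigma_{(1)}+a_N\tilde\sigma$ used in [12], with $\psi=\tilde\sigma/\sigma_{(1)}$. Limits are taken as $N\to\infty$ along an arbitrary sequence $K=K_N\to\infty$.

Call $\Delta_k=[(k-1)/K,k/K]$ the $k$th *cell*. For bounded measurable $f$, put $\ell_k(f)=\frac12\log\int_{\Delta_k}e^{2f(u)}du$. Under Assumption 4.1 below,
$$
X_{ik}=\exp\{g_i+\ell_k(L_i+\log\sigma_i)\}\,Z_{ik}, \tag{3.2}
$$
where the $Z_{ik}$ are i.i.d. standard normal and independent of $(g_i)$ and $(L_i)$. Discretization is controlled by the elementary bound
$$
\inf_{\Delta_k}(f_1-f_2)\le\ell_k(f_1)-\ell_k(f_2)\le\sup_{\Delta_k}(f_1-f_2). \tag{3.3}
$$

## 4 Change point tests and lower bounds

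**Assumption 4.1.**

1. The functions $\sigma_{(1)}$ and $\sigma_{(2)}$ are positive and continuous on $[0,1]$.
2. The $W_i$ are i.i.d. standard Wiener processes, and the $L_i$ are i.i.d. copies of a Lévy process $L$.
3. The sequences $(g_i)$, $(L_i)$ and $(W_i)$ are mutually independent.

The law of the sequence $(g_i)$ is arbitrary, and $L$ need not have any moments.

### 4.1 Inference for a shape change

We first explain why a new statistic is needed. The shape test of [12] uses the curves $\widehat F_i(t)=\sum_{k\le Kt}X_{ik}^2/\sum_{k\le K}X_{ik}^2$ and the statistic
$$
\widehat S^{(1)}=\frac K{N^2}\sum_{n=1}^N\Big\|\sum_{i\le n}\widehat F_i-\frac nN\sum_{i\le N}\widehat F_i\Big\|_{L^2}^2 .
$$

**Proposition 4.1.** *Suppose Assumption 4.1 holds and $L$ is not deterministic. Then $\widehat S^{(1)}/K$ has the same continuous limit distribution under $H_0$ and under (3.1) with $a_N\sqrt N\to0$.*

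Hence no deterministic choice of critical values makes $\widehat S^{(1)}$ sensitive to changes of size $o(N^{-1/2})$. Our statistic is built in three steps.

*Local contrasts.* Let $K\ge8$, and let $\mathcal D$ be the set of closed dyadic subintervals of $[0,1]$ of length at least $8/K$. For $B\in\mathcal D$ put $m=\lfloor K|B|/2\rfloor-1$, so that
$$
m\ge3,\qquad K|B|/4\le m\le K|B|/2. \tag{4.1}
$$
Each half of $B$ contains at least $m$ cells. Let $B^-$ and $B^+$ index the first $m$ cells in the left and right half, respectively, and define
$$
D_i(B)=\frac1{\sqrt m}\Big(\sum_{k\in B^+}\log|X_{ik}|-\sum_{k\in B^-}\log|X_{ik}|\Big).
$$
This contrast is unchanged when day $i$ is rescaled. By (3.2), it is a function of the increments of $L_i$ over $B$ and of the $Z_{ik}$ with $\Delta_k\subset B$. The contrasts are therefore independent across days and across non-overlapping intervals.

*Window length.* For $I\in\mathcal D$ and a dyadic length $t\in[8/K,|I|]$, let $\mathcal D(I,t)$ be the partition of $I$ into $J=|I|/t$ intervals of length $t$. With $\kappa(x)=e^{-x^2/50}$, set
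$$
\hat q(I,t)=\frac1{JN^2}\sum_{B\in\mathcal D(I,t)}\sum_{i,j=1}^N\kappa\big(D_i(B)-D_j(B)\big).
$$
Let $\hat t(I)$ be the largest $t$ with $\hat q(I,t)\ge1/4$. If there is none, take the smallest admissible $t$.

*Rank scores.* Put
$$
U_i(I,t)=\frac1{N\sqrt J}\sum_{B\in\mathcal D(I,t)}\sum_{j=1}^N\operatorname{sign}\big(D_i(B)-D_j(B)\big),\qquad
\hat s^2(I,t)=\frac1N\sum_{i=1}^NU_i(I,t)^2 .
$$
Let $V_i\in\mathbb R^{\mathcal D}$ have the coordinates $|I|\,U_i(I,\hat t(I))/\hat s(I,\hat t(I))$, with $0/0=0$. Since $\sum_I|I|^2\le2$,
$$
\sum_{i=1}^NV_i=0,\qquad\sum_{i=1}^N\|V_i\|^2\le2N. \tag{4.2}
$$

With $M(n)=\sum_{i\le n}V_i$, the test statistic and the change point estimator are
$$
\widehat S=\frac1N\max_{n\le N}\|M(n)\|^2,\qquad\hat\theta=\frac1N\operatorname*{argmax}_{n\le N}\|M(n)\| ,
$$
where the smallest maximizer is used. Let $\hat p$ be the fraction of the $N!$ orderings of $V_1,\dots,V_N$ whose statistic is at least $\widehat S$. We reject $H_0$ at level $\alpha$ if $\hat p\le\alpha$. The procedure uses no knowledge of $\sigma_{(1)}$, $\psi$, $a_N$, $\theta$ or the law of $L$.

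**Theorem 4.1.** *Under Assumption 4.1 and $H_0$, $\mathbb P(\hat p\le\alpha)\le\alpha$ for all $N\ge2$, $K\ge8$ and $\alpha\in(0,1)$.*

**Theorem 4.2.** *Suppose Assumption 4.1 and (3.1) hold, and that*

*(a) $\psi$ is continuously differentiable, or*

*(b) $L$ has finite activity.*

*If $a_N\sqrt{NK_*}\to\infty$, then $\hat p\to0$ in probability and*
$$
\hat\theta-\theta=O_P(\rho_N),\qquad\rho_N=\max\Big\{\frac1{a_N^2NK_*},\frac1N\Big\}.
$$

For $L=0$ these are the detection and dating rates of [12], without the condition $a_NK\to\infty$.

### 4.2 Lower bounds

**Assumption 4.2.** At least one of the following holds.

1. $v>0$.
2. $\nu(\mathbb R)<\infty$.
3. For some $\epsilon>0$ and $A\ge1$, the measure $\nu$ has a density $\nu'$ on $\{0<|x|<\epsilon\}$, and $\nu'(x)\le A\,\nu'(sx)$ for all $0<|x|<\epsilon$ and $s\in[1/2,1]$.

Condition 3 holds whenever the Lévy density is nonincreasing in $|x|$ on each side of the origin, in some neighborhood of it. In particular, it holds if $L(1)$ is self-decomposable. Neither symmetry nor regular variation is required.

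Let $\omega(\psi,h)=\sup_{|u-u'|\le h}|\psi(u)-\psi(u')|$. The next two theorems apply even to procedures that know $\sigma_{(1)}$, $\psi$, $a_N$ and the laws of $L$ and $(g_i)$.

**Theorem 4.3.** *Suppose Assumptions 4.1 and 4.2 hold. Let $\mathbb P_1$ be the law of the data under (3.1), and let $\mathbb P_0$ be their law in the null case $\sigma_{(2)}=e^{a_N\psi(0)}\sigma_{(1)}$. Put*
$$
\varepsilon_N=a_N\sqrt{NK}\;\omega(\psi,h_K).
$$
*For all $N$ and $K$, every test satisfies*
$$\mathbb P_1(\text{reject})\le\mathbb P_0(\text{reject})+C\varepsilon_N,$$
*where $C$ depends only on the law of $L$. If $\varepsilon_N$ is bounded, then for every sequence of tests the sum of the two error probabilities has a positive lower limit.*

For Lipschitz $\psi$ we have $\varepsilon_N\le Ca_N\sqrt{NK_*}$, which matches Theorem 4.2.

**Theorem 4.4.** *Suppose Assumptions 4.1 and 4.2 and (3.1) hold, $\psi$ is Lipschitz with $\psi(0)=0$, and $a_N\sqrt{NK_*}\to\infty$. There is $c>0$ such that, for large $N$, every estimator $\tilde\theta$ satisfies*
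$$
\sup_{|\theta'-\theta|\le2c\rho_N}\mathbb P_{\theta'}\big(|\tilde\theta-\theta'|\ge c\rho_N\big)\ge\tfrac14 .
$$
*The condition $\psi(0)=0$ is not needed for estimators that, like $\hat\theta$, are invariant under rescaling of individual days.*

Call the sequence of alternatives (3.1) *detectable* if some sequence of tests has power tending to one and size under $H_0$ tending to zero. Here $\sigma_{(1)}$ and the laws of $L$ and $(g_i)$ are held fixed.

**Corollary 4.1.** *Suppose Assumptions 4.1 and 4.2 hold.*

*(i) For continuously differentiable $\psi$, (3.1) is detectable if and only if $a_N\sqrt{NK_*}\to\infty$.*

*(ii) For such $\psi$, some sequence $a_N=o(N^{-1/2})$ is detectable if and only if $L$ has no Brownian component.*

*(iii) For any continuous nonconstant $\psi$, all sequences with $a_N\sqrt{NK}\to\infty$ are detectable if and only if $L$ has finite activity.*

Part (iii) marks the exact reach of the $\sqrt{NK}$ rate within this class of models. Some condition like Assumption 4.2 is necessary, because jumps confined to a lattice can be identified and removed.

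**Proposition 4.2.** *Let $\sigma_{(1)}\equiv1$, $\psi(u)=u$ and $\theta=1/2$. There are a Lévy process with $v=0$ and purely atomic $\nu$, and sequences $K_N\to\infty$ and $a_N$, such that under Assumption 4.1 the alternatives (3.1) are detectable although $a_N\sqrt{NK_*}\to0$.*

**Remark 4.1.** Our results concern rates, and the numerical constants in the test have not been tuned. When $L$ does not have finite activity and $\psi$ is rough, we prove only the lower bound. Like (1.1), model (1.2) excludes leverage, price jumps and microstructure noise. Mean reversion may act between days through $(g_i)$, but not within a day.

---

# Proofs and additional information

Appendix A contains the bounds for one trading day on which both sides of the theory rest. Appendix B derives the results of Section 4 from them.

## A Bounds for a single trading day

For a continuous function $f$, let $P_f$ be the law of $(e^{\ell_k(L+f)}Z_k)_{k\le K}$, where the $Z_k$ are i.i.d. standard normal and independent of $L$.

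More generally, let $f_1,f_2$ be random bounded functions on a common probability space, independent of $(Z_k)$. Let $Q_s$ be the law of $(e^{\ell_k(f_s)}Z_k)_{k\le K}$. By (2.1), (3.3), subadditivity and joint convexity,
$$
H^2(Q_1,Q_2)\le\frac12\sum_{k=1}^K\mathbb E\sup_{\Delta_k}|f_1-f_2|^2. \tag{A.1}
$$

**Proposition A.1.** *Under Assumption 4.2 there is a constant $C$, depending only on the law of $L$, such that*
$$
H^2(P_{f+\delta},P_f)\le CK\,\omega(\delta,h_K)^2
$$
*for all $K$ and all continuous $f$ and $\delta$ with $\delta(0)=0$.*

PROOF. Write $h=h_K$ and $\omega=\omega(\delta,h)$.

*Step 1: reductions.* Let $\delta_1$ be the linear interpolant of $\delta$ on $\lceil1/h\rceil$ equal subintervals. Then $\|\delta-\delta_1\|_\infty\le\omega$, and $\delta_1$ has Lipschitz constant at most $2\omega/h$. By (A.1), $H^2(P_{f+\delta},P_{f+\delta_1})\le K\omega^2/2$. It therefore suffices to prove
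$$
H^2(P_{f+\delta},P_f)\le Ca^2K_*\quad\text{for $a$-Lipschitz $\delta$ with }\delta(0)=0. \tag{A.2}
$$

If $v>0$, add $\delta$ to the Brownian component of $L$. The Cameron–Martin formula gives $H^2\le a^2/(4v)$, and (A.2) follows from Lemma 2.1(i).

In every case, (A.1) gives $H^2\le Ka^2/2$. This proves (A.2) whenever $h$ exceeds a fixed positive constant, and in particular under finite activity.

We may thus assume that $v=0$, that Condition 3 holds, that $h<1$, and that $h\,\nu(|x|\ge\epsilon)\le1/2$. Put $w(x)=\min(1,Khx^2)$. Since $\phi_K(h)=1$, we have $\int w\,d\nu=1/h$. We can therefore choose $\epsilon'>0$ such that the finite measure
$$
\nu_0(dx)=(2A)^{-1}\mathbb I\{\epsilon'<|x|<\epsilon\}\,\nu(dx)
$$
satisfies
$$
\lambda:=\int w\,d\nu_0\ge\frac1{6Ah}. \tag{A.3}
$$

*Step 2: jumps with adjustable sizes.* Let $(\tau_j,x_j)$ be the points of a Poisson process with intensity $du\,\nu_0(dx)$ on $[0,1]\times\mathbb R$. Let $\eta_j$ be independent marks with density $\chi(s)=4\sin^2(2\pi s)$ on $[1/2,1]$. The function $\sqrt\chi$ is absolutely continuous on $\mathbb R$, and $\int\{(\sqrt\chi)'\}^2=4\pi^2$. Hence
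$$
H^2\big(\mathcal L(\eta_1+y),\mathcal L(\eta_1)\big)\le4\pi^2y^2,\qquad y\in\mathbb R. \tag{A.4}
$$

The compound Poisson process $\sum_{\tau_j\le u}x_j\eta_j$ has Lévy density
$$
y\mapsto\frac1{2A}\int_{1/2}^1\nu'(y/s)\,\mathbb I\{\epsilon'<|y/s|<\epsilon\}\,\frac{\chi(s)}s\,ds .
$$
This density vanishes for $|y|\ge\epsilon$. By Condition 3 it is at most $\nu'(y)$ for $0<|y|<\epsilon$. We may therefore realize $L$ as
$$
L(u)=L^\circ(u)+\sum_{\tau_j\le u}x_j\eta_j,
$$
where $L^\circ$ is an independent Lévy process.

*Step 3: absorbing $\delta$ into the jumps.* Define
$$
r(u)=\int_0^u\delta'(s)\,\Pi(s,u)\,ds,\qquad\Pi(s,u)=\prod_{s<\tau_j\le u}\{1-w(x_j)\}.
$$
Between the times $\tau_j$, the function $r$ has the same increments as $\delta$. At $\tau_j$ it jumps by $-d_j$, where $d_j=w(x_j)\,r(\tau_j-)$. Thus each jump absorbs the fraction $w(x_j)$ of the part of $\delta$ not yet absorbed, and $\delta(u)=r(u)+\sum_{\tau_j\le u}d_j$. It follows that
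$$
L(u)+\delta(u)-r(u)=L^\circ(u)+\sum_{\tau_j\le u}x_j\Big(\eta_j+\frac{d_j}{x_j}\Big). \tag{A.5}
$$

Neither $r$ nor the $d_j$ depend on the marks. For $s\le s'\le u$, the exponential formula for Poisson processes gives
$$\mathbb E[\Pi(s,u)\Pi(s',u)]\le\mathbb E\,\Pi(s,u)=e^{-\lambda(u-s)}.$$
Consequently,
$$
\mathbb E\,r(u)^2\le2a^2\int_0^\infty ye^{-\lambda y}dy=\frac{2a^2}{\lambda^2}. \tag{A.6}
$$

*Step 4: the two costs.* Let $Q$ be the law of the returns when the log-volatility is $f+L+\delta-r$. Jumps do not increase $|r|$, so $\sup_{\Delta_k}|r|\le|r((k-1)/K)|+a/K$. By (A.1) and (A.6),
$$
H^2(P_{f+\delta},Q)\le\frac{2Ka^2}{\lambda^2}+\frac{a^2}K. \tag{A.7}
$$

Now condition on $L^\circ$ and the points $(\tau_j,x_j)$. By (A.5), the conditional versions of $Q$ and $P_f$ arise by applying the same randomized transformation to $(\eta_j+d_j/x_j)_j$ and to $(\eta_j)_j$. We use (A.4), then the compensation formula, and finally (A.6) with $w(x)^2/x^2\le Kh\,w(x)$:
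$$
H^2(Q,P_f)\le4\pi^2\,\mathbb E\sum_j\frac{d_j^2}{x_j^2}
=4\pi^2\int\frac{w(x)^2}{x^2}\,\nu_0(dx)\int_0^1\mathbb E\,r(u)^2du
\le\frac{8\pi^2a^2Kh}\lambda. \tag{A.8}
$$
By (A.3) and Lemma 2.1(i), both (A.7) and (A.8) are at most $Ca^2K_*$. The triangle inequality yields (A.2). ∎

We turn to the contrasts. For $B\in\mathcal D$, let $D^{(1)}(B)$ and $D^{(2)}(B)$ be computed from the same $(L,Z)$ in (3.2), with the patterns $\sigma_{(1)}$ and $\sigma_{(2)}$. Let $\widetilde D^{(1)}(B)$ and $\widetilde D^{(2)}(B)$ be computed from an independent copy $(\widetilde L,\widetilde Z)$. The differences
$$Y_s(B)=D^{(s)}(B)-\widetilde D^{(s)}(B),\qquad s=1,2,$$
have symmetric continuous distributions.

**Lemma A.1.** *There is an absolute constant $c>0$ such that, for all $B\in\mathcal D$ and $s=1,2$:*

*(i) if $|B|\le h_K/8$, then $\mathbb E\,\kappa(Y_s(B))\ge3/5$;*

*(ii) for all $x>0$, $\ \mathbb P(|Y_s(B)|\le x)\ge c\min(x,1)\{\mathbb E\,\kappa(Y_s(B))-1/12\}$.*

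PROOF. Write $Y_s(B)=T+\zeta$, where $T$ collects the terms $\ell_k$ and $\zeta$ collects the normal variables. The two parts are independent. The variable $\sqrt m\,\zeta$ is a sum of $2m$ independent copies of $\log|Z_1/\widetilde Z_1|$, which has density $1/(\pi\cosh x)$ and variance $\pi^2/4$. Thus $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=\pi^2/2<5$.

(i) Let $B=[u_0,u_0+t]$, and let $\bar L(u)$ be the increment of $L-\widetilde L$ over $[u_0,u_0+u]$. Constants cancel in the contrasts, so (3.3) gives $|T|\le2\sqrt m\,\sup_{u\le t}|\bar L(u)|$.

Put $b=(Kt)^{-1/2}$, so that $b\le m^{-1/2}$. The Lévy process $\bar L$ is symmetric, so it becomes a martingale once its jumps larger than $b$ in absolute value are removed. Bounding the probability of such a jump and applying Doob's inequality, as in [16], we get
$$
\mathbb P(|T|>2)\le2t\,\nu(|x|>b)+\frac{2t}{b^2}\Big(v+\int_{|x|\le b}x^2\,\nu(dx)\Big)=2\phi_K(t)\le\frac14 .
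$$
The last step uses $t\le h_K/8$ and the monotonicity of $\phi_K(h)/h$. Since $\kappa(x)\ge\max(0,1-x^2/50)$, we obtain $\mathbb E\,\kappa(T+\zeta)\ge\frac34(1-\frac9{50})>\frac35$.

(ii) For $|y|>30$, Chebyshev's inequality gives $\mathbb E\,\kappa(y+\zeta)\le\kappa(15)+5/15^2<1/12$. Hence
$$\mathbb P(|T|\le30)\ge\mathbb E\,\kappa(T+\zeta)-1/12.$$
The density of $\zeta$ is a convolution of symmetric unimodal densities, so it is symmetric and unimodal. On $[-31,31]$ it is therefore at least $\mathbb P(31\le\zeta\le32)$. This probability is positive for each $m$, and it has a positive limit as $m\to\infty$ by the central limit theorem. It is thus bounded below by an absolute constant. Conditioning on $T$ completes the proof. ∎

**Lemma A.2.** *Assume (3.1) and one of the conditions (a), (b) of Theorem 4.2. There are a dyadic interval $I_0$, a fixed sign $\pm$ and a constant $c>0$ with the following property. Let $t_0$ be the largest dyadic length not exceeding $\min(|I_0|,h_K/8)$. For large $K$ we have $t_0\ge\max(8/K,ch_K)$, and*
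$$
\pm\{D^{(2)}(B)-D^{(1)}(B)\}\ge c\,a_N\sqrt{Kt^3}
$$
*for every dyadic interval $B\subset I_0$ of length $t\ge t_0$.*

PROOF. For any fixed $I_0$, the bounds on $t_0$ follow from $cK^{-1/2}\le h_K\le1$. By (3.3), there are random points $u_k\in\Delta_k$ such that
$$
D^{(2)}(B)-D^{(1)}(B)=\frac{a_N}{\sqrt m}\Big(\sum_{k\in B^+}\psi(u_k)-\sum_{k\in B^-}\psi(u_k)\Big). \tag{A.9}
$$

In case (a), choose $I_0$ and the sign so that $\pm\psi'\ge c$ on $I_0$. Pair the cells of $B^-$ and $B^+$ in increasing order. Points in paired cells are at least $(m-1)/K\ge t/6$ apart. The claim follows from (A.9) and (4.1).

In case (b), $h_0=\inf_Kh_K$ is positive. There is a dyadic interval $I_0$ with $|I_0|\le h_0/8$ on whose halves $\psi$ has different means. Otherwise $\psi$ would have a finite Haar expansion and, being continuous, would be constant. Now $t_0=|I_0|$, so only $B=I_0$ occurs. By uniform continuity, the right side of (A.9), divided by $a_N\sqrt m$, converges to the difference of the two means, uniformly in the $u_k$. ∎

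## B Proofs of the results of Section 4

### B.1 Proofs of Theorems 4.1 and 4.2 (upper bounds)

The quantities $\hat t(I)$ and $\hat s(I,t)$ are symmetric functions of the days. Permuting the arrays $\mathbf D_i=(D_i(B))_{B\in\mathcal D}$ therefore permutes the $V_i$ in the same way.

PROOF OF THEOREM 4.1. Under $H_0$ the $\mathbf D_i$ are i.i.d., so the $V_i$ are exchangeable. Given the unordered sample, each ordering is equally likely. At most a fraction $\alpha$ of the orderings has $\hat p\le\alpha$. ∎

Both parts of Theorem 4.2 follow from a lower bound on $\Gamma=\|M(n^*)\|$.

**Lemma B.1.** *Under the assumptions of Theorem 4.2, $N^2/\Gamma^2=O_P(N\rho_N)$.*

PROOF. Take $I_0$ and $t_0$ from Lemma A.2, and suppress the argument $I_0$. Replacing all contrasts by their negatives only changes the signs of the $V_i$, so we may assume that the sign in Lemma A.2 is $+$. Sums over $B$ run over $\mathcal D(I_0,t)$, and $J=|I_0|/t$.

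*Step 1: the selected window.* Put $q_s(t)=J^{-1}\sum_B\mathbb E\,\kappa(Y_s(B))$. At least half of the ordered pairs $(i,j)$ have both days on the same side of the break. For the other pairs, positive definiteness of $\kappa$ gives
$$\mathbb E\,\kappa(D_i(B)-D_j(B))\le\tfrac12\{\mathbb E\,\kappa(Y_1(B))+\mathbb E\,\kappa(Y_2(B))\}.$$
Therefore
$$
\tfrac12\min_sq_s(t)\le\mathbb E\,\hat q(t)\le\max_sq_s(t)+1/N. \tag{B.1}
$$

The statistic $\hat q(t)$ is a function of $NJ$ independent contrasts, and each affects it by at most $2/(NJ)$. By (2.2), $\operatorname{Var}\hat q(t)\le1/(NJ)$. The values of $1/J$ sum to at most $2$ over all dyadic $t$. Hence, with probability at least $1-800/N$, we have $|\hat q(t)-\mathbb E\,\hat q(t)|\le1/20$ for all $t$ simultaneously.

On this event, Lemma A.1(i) and (B.1) give $\hat q(t_0)\ge1/4$. Thus $\hat t\ge t_0$ and $\hat q(\hat t)\ge1/4$. For $N\ge30$, (B.1) then shows that $\hat t$ belongs to the deterministic set
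$$
\mathcal T=\{t\text{ dyadic}:\ t_0\le t\le|I_0|,\ \max_sq_s(t)\ge1/6\}.
$$

*Step 2: the signal.* Define
$$\mu(t)=J^{-1/2}\sum_B\mathbb E\operatorname{sign}\{D^{(2)}(B)-\widetilde D^{(1)}(B)\},$$
and let $x=ca_N\sqrt{Kt^3}$ be the bound in Lemma A.2. For $t\ge t_0$, that lemma gives $D^{(2)}(B)-\widetilde D^{(1)}(B)\ge Y_s(B)+x$ for both $s=1$ and $s=2$. By symmetry, $\mathbb E\operatorname{sign}(Y_s(B)+x)=\mathbb P(|Y_s(B)|\le x)$.

For $t\in\mathcal T$, choose $s$ with $q_s(t)\ge1/6$. Lemma A.1(ii) gives $\mu(t)\ge c\sqrt J\min(1,x)$. Summing two geometric series,
$$
\sum_{t\in\mathcal T}\frac1{\mu(t)^2}\le C\sum_{t\in\mathcal T}\Big(t+\frac1{a_N^2Kt^2}\Big)\le C\Big(1+\frac1{a_N^2K_*}\Big)\le CN\rho_N. \tag{B.2}
$$

*Step 3: the noise.* Let
$$
G(t)=-\sum_{i\le n^*}U_i(t)=\frac1{N\sqrt J}\sum_B\sum_{i\le n^*<j}\operatorname{sign}\big(D_j(B)-D_i(B)\big).
$$
Its mean is $n^*(N-n^*)\mu(t)/N$. One contrast affects it by at most $2/\sqrt J$, so $\operatorname{Var}G(t)\le N$ by (2.2). By Chebyshev's inequality and (B.2), $G(t)\ge cN\mu(t)$ for all $t\in\mathcal T$, outside an event of probability at most $C\rho_N\to0$.

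Next, $|\mathbb E\,U_i(t)|\le\mu(t)$, and $\operatorname{Var}U_i(t)\le1$ by independence across $B$. Thus $\hat s^2(t)\le2\mu(t)^2+2\xi(t)$, where
$$\xi(t)=N^{-1}\sum_i\{U_i(t)-\mathbb E\,U_i(t)\}^2,\qquad\mathbb E\,\xi(t)\le1.$$
Keeping only the coordinate $I_0$ of $M(n^*)$, we obtain, with probability tending to one,
$$
\frac{N^2}{\Gamma^2}\le\frac{N^2\hat s^2(\hat t)}{|I_0|^2G(\hat t)^2}\le C\Big(1+\sum_{t\in\mathcal T}\frac{\xi(t)}{\mu(t)^2}\Big).
$$
By (B.2), the right side has expectation at most $CN\rho_N$. ∎

PROOF OF THEOREM 4.2. Fix the data and order the $V_i$ at random. By (4.2) and (2.3), the expected maximum of $\|M(n)\|^2$ over $n\ge N/2$ is at most $16N$. The same bound holds over $n<N/2$, because $M(n)=-\sum_{i>n}V_i$. The permutation mean of the statistic is thus at most $32$. By Markov's inequality and Lemma B.1,
$$
\hat p\le\frac{32}{\widehat S}\le\frac{32N}{\Gamma^2}=O_P(\rho_N)=o_P(1).
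$$

For the estimator, let $\mathcal G$ be generated by the two unordered samples $\{\mathbf D_i:i\le n^*\}$ and $\{\mathbf D_i:i>n^*\}$. Then $M(n^*)$ is $\mathcal G$-measurable. Given $\mathcal G$, the $V_i$ are in uniformly random order on each side of the break.

Let $\bar y_k$ be the mean of $V_{n^*-k+1},\dots,V_{n^*}$. Then
$$
M(n^*-k)=\Big(1-\frac k{n^*}\Big)M(n^*)-k(\bar y_k-\bar y_{n^*}).
$$
Hence $\|M(n^*-k)\|\ge\Gamma$ forces $\|\bar y_k-\bar y_{n^*}\|\ge\Gamma/n^*$. By (2.3) and (4.2), the conditional probability that this happens for some $k\ge k_0$ is at most $8N^2/(k_0\Gamma^2)$. Reversing time gives the same bound to the right of $n^*$. Therefore
$$
\mathbb P\big(|N\hat\theta-n^*|\ge k_0\,\big|\,\mathcal G\big)\le\frac{16N^2}{k_0\Gamma^2}.
$$
Lemma B.1 now gives $N\hat\theta-n^*=O_P(N\rho_N)$. Finally, $|n^*/N-\theta|\le1/N\le\rho_N$. ∎

### B.2 Proofs of Theorems 4.3, 4.4 and Corollary 4.1 (lower bounds)

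Multiplication by the factors $e^{g_i}$ is the same randomized transformation under every hypothesis. We may therefore take $g_i=0$, which makes the days independent.

PROOF OF THEOREM 4.3. The days before the break have the same law under $\mathbb P_0$ and $\mathbb P_1$. To each later day, apply Proposition A.1 with $f=\log\sigma_{(1)}+a_N\psi(0)$ and $\delta=a_N\{\psi-\psi(0)\}$. The squared Hellinger distance for that day is at most $C\varepsilon_N^2/N$.

Hence $H^2(\mathbb P_0,\mathbb P_1)\le C\varepsilon_N^2$, which proves the first claim. If $\varepsilon_N$ is bounded, then for large $N$ the affinity of $\mathbb P_0$ and $\mathbb P_1$ is at least $(1-C/N)^N$. This proves the second. ∎

PROOF OF THEOREM 4.4. By Proposition A.1, moving the break by $k$ days changes the law of the data by at most $C_0ka_N^2K_*$ in squared Hellinger distance. We may take $C_0\ge1$. Put $c=1/(24C_0)$ and $x=2cN\rho_N$, and consider $\theta'=\theta\pm2c\rho_N$. Both values lie in $(0,1)$ for large $N$.

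If $x<1/2$, one choice of sign gives $\lfloor N\theta'\rfloor=\lfloor N\theta\rfloor$, and the two laws coincide. If $x\ge1/2$, then $N\rho_N>1$, so $N\rho_N=1/(a_N^2K_*)$. The break then moves by at most $x+1\le3x$ days, and $H^2\le6cC_0=1/4$.

In both cases the total variation distance is at most $1/2$. The events $\{|\tilde\theta-\theta|<c\rho_N\}$ and $\{|\tilde\theta-\theta'|<c\rho_N\}$ are disjoint. The two error probabilities therefore sum to at least $1/2$.

For a scale-invariant estimator, replacing $\psi$ by $\psi-\psi(0)$ does not change its law. ∎

PROOF OF COROLLARY 4.1. If $\hat p\to0$ in probability, we can let the level tend to zero slowly enough that the power tends to one. Thus (i) follows from Theorems 4.1–4.3, and (ii) follows from (i) and Lemma 2.1(ii).

In (iii), sufficiency follows from Theorem 4.2(b) and Lemma 2.1(iii). If $L$ does not have finite activity, then $\omega_K=\omega(\psi,h_K)$ is positive and tends to zero. The choice $a_N=(NK\omega_K)^{-1/2}$ gives $a_N\sqrt{NK}\to\infty$ and $\varepsilon_N\to0$, so Theorem 4.3 rules out detection. ∎

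### B.3 Proofs of Propositions 4.1 and 4.2

PROOF OF PROPOSITION 4.1. For $y=(y_1,\dots,y_N)$ with $y_i\in L^2[0,1]$, define the seminorm $\|y\|_N$ by
$$
\|y\|_N^2=\frac1{N^2}\sum_{n=1}^N\Big\|\sum_{i\le n}y_i-\frac nN\sum_{i\le N}y_i\Big\|_{L^2}^2 .
$$
Then $\widehat S^{(1)}/K=\|\widehat F\|_N^2$. We always have $\|y\|_N\le2\sqrt N\max_i\|y_i\|_{L^2}$. For i.i.d. $y_i$ we also have $\mathbb E\|y\|_N^2\le\mathbb E\|y_1\|_{L^2}^2$.

Let $\widehat F_i^0$ be computed from the same $L_i$ and $Z_{ik}$, with the pattern $\sigma_{(1)}$ on all days. Under $H_0$, $\widehat F_i=\widehat F_i^0$. Under (3.1), inequality (3.3) gives $|\widehat F_i-\widehat F_i^0|\le e^{4a_N\|\psi\|_\infty}-1$. Hence $\|\widehat F-\widehat F^0\|_N\le Ca_N\sqrt N\to0$.

Put
$$F_i(t)=\int_0^te^{2L_i}\sigma_{(1)}^2\Big/\int_0^1e^{2L_i}\sigma_{(1)}^2.$$
Given $L_1$, Chebyshev's inequality shows that $\widehat F_1^0(t)\to F_1(t)$ in probability for each $t$. By bounded convergence,
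$$\mathbb E\|\widehat F^0-F\|_N^2\le\mathbb E\|\widehat F_1^0-F_1\|_{L^2}^2\to0.$$

The $F_i$ are i.i.d. and bounded in $L^2$. By the invariance principle in Hilbert space [13], $\|F\|_N^2$ converges in law to $\sum_l\lambda_l\int_0^1\mathbb B_l^2$. Here the $\mathbb B_l$ are independent Brownian bridges and the $\lambda_l$ are the covariance eigenvalues of $F_1$. Since $L_1(0)=0$, the curve $F_1$ determines $L_1$, so $F_1$ is not deterministic. Hence some $\lambda_l$ is positive, and the limit law is continuous. ∎

PROOF OF PROPOSITION 4.2. Let $L=\sum_{l\ge1}x_l\mathcal P_l$, where the $\mathcal P_l$ are independent unit Poisson processes and the $x_l$ are strictly decreasing powers of $1/2$. Let $L^N$ be the sum of the first $N$ terms, and take $a_N=K^{-1/2}$. We start with $x_1=1$ and $x_2=1/2$, and choose $K_N$ and $x_{N+1}$ recursively.

Fix $N\ge2$ and $x_1,\dots,x_N$. Consider first the model driven by $L^N$, with $K=m^4$ and $m\to\infty$ through even integers. Split a day into $m^3$ blocks of $m$ cells. Let $y_b$ be the mean of $\log|X_{ik}|$ over block $b$, and let $y_b^0$ be the same mean with $L^N$ replaced by zero. Let $r_b\in[-x_N/2,x_N/2)$ be the residue of $y_b-y_1$ modulo $x_N$.

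By Chernoff's bound, $\max_b|y_b^0-y_1^0|\to0$ in probability. The process $L^N$ takes values in $x_N\mathbb Z$, and with probability tending to one it does not jump in the first block. Hence, with probability tending to one, $r_b=y_b^0-y_1^0$ for all blocks except the $O_P(1)$ blocks that contain a jump.

Let $G_i$ be $\sqrt K$ times the mean of the $r_b$ over the second half of day $i$ minus $\sqrt K$ times their mean over the first half. The exceptional blocks contribute $O_P(1/m)$ to $G_i$. By the central limit theorem, $G_i$ converges in law to $\mathcal N(1/2,\pi^2/2)$ for the days after the break under (3.1). In all other cases it converges to $\mathcal N(0,\pi^2/2)$.

Reject $H_0$ if the mean of the $G_i$ after $n^*$ exceeds their mean up to $n^*$ by more than $1/4$. This test is scale invariant. By Chebyshev's inequality, its limiting error probabilities are at most $C/N$, with an absolute constant $C$. Fix $K_N\ge N/x_N^2$ so large that both error probabilities are at most $2C/N$.

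Now choose $x_{N+1}<x_N$ with $K_Nx_{N+1}^2\le N^{-3}$. Whatever the later choices, $\mathbb E\sup_{u\le1}|L(u)-L^N(u)|^2\le8x_{N+1}^2$. By (A.1), passing from $L^N$ to $L$ changes the law of the sample by at most $2/N$ in Hellinger distance. The alternatives are therefore detectable in the model driven by $L$.

Finally, $K_N\ge N/x_N^2$ implies $\phi_{K_N}(h)\ge Nh$ for $h\ge1/N$. Hence $h_{K_N}\le1/N$, and $a_N^2NK_*=Nh_{K_N}^2\le1/N\to0$. ∎
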